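\documentclass[english,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Whole densities at the Monte Carlo speed\\ without simulating $\Gamma$ or $A$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

Bouleau computes the density of a real random variable $X$ at the speed $N^{-1/2}$ from simulations of $X$, $\Gamma[X]$, $A[X]$ and $\Gamma[X,1/\Gamma[X]]$. For the Ornstein--Uhlenbeck structure we show that the values of $X$ alone are enough. If $X$ is $\RR^d$-valued and non-degenerate, with $1+s$ derivatives and $s>d/2$, an explicit unbiased formula gives the whole density at this speed in $L^2$. With more moments, a truncated version does so uniformly and in $L^1$. The constants do not depend on the number of random inputs, and for $d=1$ the variable $A[X]$ need not exist. The thresholds on smoothness and on integrability are both sharp. For $s\le d/2$ the optimal exponent of convergence is $s/d$.

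\medskip
\noindent{\bf R\'esum\'e}

Pour la structure d'Ornstein--Uhlenbeck, la densit\'e d'un vecteur non d\'eg\'en\'er\'e $X$ de $\RR^d$ ayant plus de $1+d/2$ d\'eriv\'ees se calcule tout enti\`ere \`a la vitesse $N^{-1/2}$ \`a partir des seules valeurs de $X$. Les seuils de r\'egularit\'e et d'int\'egrabilit\'e sont optimaux.

\section{Introduction}

In an error structure with square field operator $\Gamma$ and generator $A$, Bouleau ([3], Theorem 3.1 b) obtained the formula
\begin{equation}\label{B}
f(x)=\frac12\,\EE\Big[{\rm sign}(x-X)\Big(\Gamma\big[X,\frac1{\Gamma[X]}\big]+\frac{2A[X]}{\Gamma[X]}\Big)\Big]
\end{equation}
for the density of a real variable $X\in{\mathcal D}A$. When the weight is square integrable, $N$ drawings give the whole function $f$ with an error of order $N^{-1/2}$. In dimension $d$, his kernel built on $(X,\Gamma[X],A[X])$ has the speed $N^{-4/(d+8)}$ (cf [3], Theorem 2.2, and [4]).

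On the Wiener space, the Malliavin--Thalmaier formula extends (\ref{B}) to $d\ge2$, but with infinite variance (cf [1], [9]). Repeated integration by parts (cf [11]) gives a finite variance, provided that higher derivatives of $X$ are simulated. Conditioning, likelihood ratios and preintegration also reach or exceed the speed $N^{-1/2}$; they require conditional densities, derivatives or monotonicity in one input (cf [10], [5]). From independent values of $X$ alone, the best speed for a density of smoothness $s$ is $N^{-s/(2s+d)}$ (cf [14]), and the gain brought to kernel estimators by quasi-Monte Carlo points fades as the number of inputs grows (cf [2]).

We show that values of $X$ at suitably correlated points can replace all the differential quantities, under less regularity than in (\ref{B}) when $d=1$. Unlike (\ref{B}), our results concern one family of error structures only, which we now describe.

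Let $\Omega=W\times Z$, where $W=\RR^I$ carries the standard Gaussian measure, $I$ is finite or countable, and $Z$ is any probability space. The gradient $D$ acts on $w\in W$ only, $\Gamma[u]=|Du|^2$, and $-2A$ is the number operator. The Sobolev spaces $\DD^{m,p}$ have norms $\|\cdot\|_{m,p}$. For $t>0$ and $m=\lceil t\rceil$, let $\BB^{1+t,p}$ be the interpolation space with norm
$$
\|X\|_{\BB^{1+t,p}}=\sup_{0<\theta\le1}\theta^{m-1-t}\inf_{X=X'+X''}\big(\|X'\|_{m,p}+\theta\|X''\|_{m+1,p}\big).
$$
It is contained in $\DD^{m,p}$. It contains Watanabe's space $\DD^{1+t,p}=(1-A)^{-(1+t)/2}L^p$ (cf [15]), as one sees by taking $X''=e^{\theta^2A}X$.

Throughout, $X$ is $\RR^d$-valued and
$$r=\lfloor d/2\rfloor+1,\qquad 0<s\le r,\qquad t_m=\min(m,s).$$

\noindent{\bf Hypothesis $H(s,\kappa)$}, $\kappa>0$. {\it There are $q\in(0,\infty)$, $p_m\in(1,\infty)$ and $M<\infty$ such that, for $1\le m\le\lceil s\rceil$,}
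\begin{equation}\label{H}
\frac1{p_m}+\frac{1+t_m}q\le\frac{t_m}\kappa,\qquad
\|X\|_{\BB^{1+t_m,p_m}}\le M,\qquad
\sup_{|v|=1}\EE\,\Gamma[v\cdot X]^{-q/2}\le M .
\end{equation}

We write $H(s,\infty)$ if $X\in\BB^{1+s,p}$ for all $p<\infty$ and the last supremum is finite for all $q$. This implies every $H(s,\kappa)$, with exponents as large as we wish.

The main result is that the speed $N^{-1/2}$ is attained from values of $X$ when
$$s>d/2\quad\mbox{and}\quad\kappa>d$$
(Theorem 3.1). No method attains it when $s<d/2$ or $\kappa<d$, even with access to all the derivatives of $X$ (Theorem 4.1). For $d\ge2$ the conditions hold if $X\in\DD^{1+s,p}$ with $s>d/2$ and $1/p+2/q<1/d$. For $d=1$ and $\Gamma[X]$ bounded below by a positive constant, they hold if $X\in{\mathcal D}(-A)^a$ for some $a>3/4$.\\

\noindent Example 1. Wiener space.

Let $X$ be the terminal value of an Euler scheme and $w$ the normalised Brownian increments. Our formula only reruns the scheme on linear combinations of independent sets of increments. No equation for $\Gamma[X]$ or $A[X]$ is solved, and the number of steps enters the error bounds only through (\ref{H}).\\

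\noindent Example 2. Poisson and Monte Carlo spaces.

The uniform variables on which $X$ depends regularly may be written as functions of Gaussian ones. The remaining inputs, such as a Poisson number of points or the variables of a rejection step, go into $z\in Z$. Only measurability in $z$ is required.\\

\noindent Example 3. A variable outside ${\mathcal D}A$.

Let $X=\sum a_ig(w_i)$ with $\sum a_i^2=1$, $\EE g(w_1)=0$ and $1\le g'\le2$. Suppose that $g'$ is H\"older of order $s\in(1/2,1)$ and not locally absolutely continuous. Then $X\notin{\mathcal D}A$, so (\ref{B}) has no meaning. Mollifying $g$ at scale $\theta$ and recentring shows that $H(s,\infty)$ holds.\\

The method is a discrete version of Malliavin's integration by parts in the characteristic function. The summation by parts comes from the proof of the Kusmin--Landau inequality for exponential sums (cf [6]). Differentiation along Gaussian rotations is a device of Maurey and Pisier (cf [12]), and conditionally Gaussian gradients serve to bound characteristic functions in [8]. The random choice of a level follows [13]. Sampling by levels, with the exponent $\min(1/2,s/d)$, appears in parametric integration [7].

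Constants $C$ depend on $d$, on the exponents and bounds in the hypothesis, and on the auxiliary parameters of each statement. They never depend on $I$, on the level $k$, on the frequency $\xi$ or on $N$.

\section{Diminishing the variance at high frequencies}

We work on $W^{\NN}\times Z$ with the product measure. Its points are $\omega=(w^0,w^1,\ldots,z)$, and $X$ is read as $X(w^0,z)$. For $l\ge1$, the rotation $R_{l,\theta}$ replaces $(w^0,w^l)$ by
$$(w^0\cos\theta+w^l\sin\theta,\ -w^0\sin\theta+w^l\cos\theta).$$
It preserves the measure. Put
$$\Delta_{l,\theta}u=u\circ R_{l,\theta}-u,\qquad V_l=\langle DX,w^l\rangle .$$
For $\lceil s\rceil<m\le r$ we set $p_m=p_{\lceil s\rceil}$.\\

\noindent{\bf Lemma 2.1} {\it Assume $H(s,\kappa)$. For $l,l'\ge1$, $0<\theta'\le\theta\le1$ and $1\le m\le r$,
$$
\|\Delta_{l,\theta}^m\Delta_{l',\theta'}X\|_{p_m}\le C\theta^{1+t_m},\qquad
\|\Delta_{l,\theta}X-\theta V_l\|_{p_1}\le C\theta^{1+t_1},\qquad \|V_l\|_{p_1}\le C .
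$$
If $n=\lfloor q\rfloor+1$, $|v|=1$ and $\sigma_v=\max_{l\le n}|v\cdot V_l|$, then $\EE\sigma_v^{-q}\le C$.}

\medskip\noindent{\it Proof.} Given $(w^0,z)$, the variables $v\cdot V_l$ are independent centred Gaussians of variance $\Gamma[v\cdot X]$. This gives the bound on $V_l$ and, since $n>q$, the bound on $\sigma_v$.

Let $u$ be a polynomial in $w$ with bounded coefficients depending on $z$. For $c$ in the unit sphere $S^2$ put $U(c)=u(c_0w^0+c_1w^1+c_2w^2,z)$. For $|y|<1$, the chaos expansion in $(w^1,w^2)$ reads
$$
U\big(\sqrt{1-|y|^2},y\big)=\sum_j\frac1{j!}\Big\langle\big((1-|y|^2)^{-A}D^ju\big)(w^0,z),\ :\!(y_1w^1+y_2w^2)^{\otimes j}\!:\Big\rangle ,
$$
where the colons denote the Wick product. One checks this on the generating functions $u=\exp(\langle a,w\rangle-|a|^2/2)$. A derivative of order $m$ at $y=0$ is therefore a fixed linear combination of terms
$$\langle A^iD^ju,\ :\!w^{l_1}\otimes\cdots\otimes w^{l_j}\!:\rangle,\qquad 2i+j\le m,\quad l_1,\ldots,l_j\in\{1,2\}.$$
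By the equivalence of $L^p$ norms on the $j$-th chaos, applied given $(w^0,z)$, such a term has $L^p$ norm at most $C\|A^iD^ju\|_p$. Meyer's inequalities (cf [11], Section 1.5) give $\|A^iD^ju\|_p\le C\|u\|_{2i+j,p}$ for $1<p<\infty$, with $C$ independent of $I$.

After relabelling the copies, $F(a,b)=u\circ R_{l',b}\circ R_{l,a}$ equals $U(c(a,b))$, where $c$ is $S^2$-valued with bounded derivatives. The law of the field $U$ is invariant under $O(3)$, so the above bound holds in a rotated chart at every point of $S^2$. By the chain rule, the derivatives of order $m$ of $F$ have $L^p$ norm at most $C\|u\|_{m,p}$. Integrating them, we obtain for $j\ge0$
$$
\|\Delta_{l,\theta}^j\Delta_{l',\theta'}u\|_p\le C\theta^{j+1}\|u\|_{j+1,p},\qquad
\|\Delta_{l,\theta}u-\theta\langle Du,w^l\rangle\|_p\le C\min\big(\theta\|u\|_{1,p},\theta^2\|u\|_{2,p}\big).
$$
These bounds extend by density.

Let $m\le\lceil s\rceil$ and $X=X'+X''$. Apply the first bound to $X'$ with $j=m-1$ and to $X''$ with $j=m$. As $\Delta_{l,\theta}$ has norm at most $2$ on $L^p$,
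$$\|\Delta_{l,\theta}^m\Delta_{l',\theta'}X\|_{p_m}\le C\theta^m\big(\|X'\|_{m,p_m}+\theta\|X''\|_{m+1,p_m}\big).$$
The infimum over decompositions is at most $C\theta^{1+t_m}$. Each further difference costs a factor $2$, which covers $m>\lceil s\rceil$. The second bound gives the estimate of $\Delta_{l,\theta}X-\theta V_l$ in the same way.\fin

We now construct a weight which leaves $\EE e^{i\xi\cdot X}$ unchanged and is small when $|\xi|$ is large. Fix smooth even functions $b,\tilde b:\RR\to[0,1]$ such that
$$
{\bf 1}_{[1/4,\,2]}(|t|)\le b(t)\le{\bf 1}_{[1/8,\,3]}(|t|),\qquad
{\bf 1}_{[1/16,\,4]}(|t|)\le\tilde b(t)\le{\bf 1}_{[1/32,\,5]}(|t|).
$$
The function $h(t)=\tilde b(t)/(1-e^{it})$ is smooth with compact support.

At level $k\ge1$ we use the $L=(2r+2)k^2$ pairs $(l,\theta)$ with
$$1\le l\le k,\qquad \theta=2^{-j},\quad 0\le j<(2r+2)k .$$
We number them $(l_\nu,\theta_\nu)$ so that $\theta_1\le\cdots\le\theta_L=1$, and write $R_\nu$ and $\Delta_\nu$ accordingly. For $\xi\in\RR^d$ put
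$$
\delta_\nu=\xi\cdot\Delta_\nu X,\qquad
\chi_\nu=b(\delta_\nu)\prod_{\mu<\nu}(1-b(\delta_\mu)),\qquad
\chi_0=\prod_{\mu\le L}(1-b(\delta_\mu)).
$$
Then $\sum_{\nu=0}^L\chi_\nu=1$. This partition selects smoothly the first rotation which moves the phase $\xi\cdot X$ by an amount of order one. Define, for a random variable $a$,
$$S_\nu a=(1-\tilde b(\delta_\nu))\,a+e^{i\delta_\nu}\Delta_\nu\big(h(\delta_\nu)\,a\big),$$
and
\begin{equation}\label{T}
T_k(\xi)=\chi_0+\sum_{\nu=1}^LS_\nu^r\chi_\nu,\qquad T_0(\xi)=1 .
\end{equation}
For $k\ge1$ we have $|T_k|\le CL$. The whole function $\xi\mapsto T_k(\xi)$ is determined by the values of $X$ at the $O(k^4)$ points $R_\nu^j\omega$ and $R_\mu R_\nu^j\omega$, where $0\le j\le r$ and $\mu\le\nu\le L$. These points do not depend on $X$.\\

\noindent{\bf Lemma 2.2} {\it For every measurable $X$, we have $\EE[e^{i\xi\cdot X}T_k(\xi)]=\EE e^{i\xi\cdot X}$.}

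\medskip\noindent{\it Proof.} Let $a$ be bounded and $c=h(\delta_\nu)a$. Since $e^{i\xi\cdot X}e^{i\delta_\nu}=e^{i\xi\cdot X}\circ R_\nu$, invariance of the measure gives
$$
\EE[e^{i\xi\cdot X}e^{i\delta_\nu}\Delta_\nu c]=\EE[e^{i\xi\cdot X}(1-e^{i\delta_\nu})c]=\EE[e^{i\xi\cdot X}\tilde b(\delta_\nu)a].
$$
Hence $\EE[e^{i\xi\cdot X}S_\nu a]=\EE[e^{i\xi\cdot X}a]$. Iterate $r$ times from $a=\chi_\nu$ and sum over $\nu$.\fin

\noindent{\bf Lemma 2.3} {\it There is $\eps_0=\eps_0(r,s)>0$, with $\eps_0^{t_1}\le1/16$, having the following property. Let $\eps\le\eps_0$ and $1\le\nu\le L$. At every point where $|\Delta_\nu^m\delta_\mu|\le\eps^{t_m}$ for all $1\le m\le r$ and $\mu\le\nu$, we have $|S_\nu^r\chi_\nu|\le CL^r\eps^s$.}

\medskip\noindent{\it Proof.} The Newton polynomial $P_\mu(t)=\sum_{m=0}^r\binom tm\Delta_\nu^m\delta_\mu$ takes the value $\delta_\mu\circ R_\nu^j$ at $t=j$, for $0\le j\le r$. Since $t_m$ is nondecreasing, $|P_\mu^{(m)}|\le C\eps^{t_m}$ on $[0,r]$ for $1\le m\le r$. The map $m\mapsto\min(m,s)$ is subadditive. By the chain rule, for each $g$ among $b$, $1-b$, $h$ and $t\mapsto e^{it}$,
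\begin{equation}\label{comp}
|(g\circ P_\mu)^{(m)}|\le C\eps^{\min(m,s)}\quad\mbox{on }[0,r],\qquad 0\le m\le r .
\end{equation}

Let $a_0=b(P_\nu)\prod_{\mu<\nu}(1-b(P_\mu))$. If $a_0$ vanishes on $[0,r]$, then $\chi_\nu\circ R_\nu^j=0$ for $0\le j\le r$, and $S_\nu^r\chi_\nu=0$. Otherwise $|P_\nu|$ takes a value in $[1/8,3]$. For $\eps_0$ small enough, the oscillation of $P_\nu$ on $[0,r]$ is at most $1/16$, so that $\tilde b(P_\nu)=1$ on this interval. Then $S_\nu^r\chi_\nu=a_r(0)$, where
$$
a_{j+1}(t)=e^{iP_\nu(t)}\int_0^1\big(h(P_\nu)a_j\big)'(t+y)\,dy,\qquad 0\le t\le r-j-1 .
$$
We claim that $|a_j^{(m)}|\le CL^r\eps^{\min(m+j,s)}$ on $[0,r-j]$ for $0\le m\le r-j$. For $j=0$, the derivative is a sum of at most $L^m$ products. In each product at most $m$ factors are differentiated and the others lie in $[0,1]$, so (\ref{comp}) applies. The step from $j$ to $j+1$ follows from Leibniz's rule, (\ref{comp}) and subadditivity. Taking $j=r\ge s$ and $m=0$ ends the proof.\fin

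\noindent{\bf Proposition 2.4} {\it Let $k\ge1$ and $2^{k-1}\le|\xi|\le2^{k+1}$.

a) Under $H(s,\kappa)$, for $u=1$ and $u=2$,
$$\EE|T_k(\xi)|^u\le Ck^C2^{-k\min(us,\kappa)}.$$

b) Under $H(s,\infty)$, for every $u\in[1,\infty)$ and every multi-index $\beta$,}
$$\|T_k(\xi)\|_u\le Ck^C2^{-ks},\qquad\|\partial_\xi^\beta T_k(\xi)\|_u\le Ck^C2^{-k|\beta|}.$$

\noindent{\it Proof.} a) As $|T_k|\le CL$, we may assume $k\ge n$. For $Y\ge0$ write
$$Y^*=\max\{Y\circ R_\nu^j:\ \nu\le L,\ 0\le j\le r\},$$
so that $\EE (Y^*)^p\le(r+1)L\,\EE Y^p$ for every $p>0$. Put $\lambda=|\xi|$, $\sigma=\sigma_{\xi/\lambda}$, $\rho=(1/\sigma)^*$ and
$$Q_m=\Big(\max_{\mu\le\nu\le L}\theta_\nu^{-1-t_m}|\Delta_\nu^m\Delta_\mu X|\Big)^*,\qquad1\le m\le r .$$
For $m=1$ we also include the quantities $\theta_\nu^{-1-t_1}|\Delta_\nu X-\theta_\nu V_{l_\nu}|$ in the maximum. Lemma 2.1 gives $\|Q_m\|_{p_m}+\|\rho\|_q\le Ck^C$. Let
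$$\Lambda=\rho+\sum_{m=1}^r\big(Q_m\rho^{1+t_m}\big)^{1/t_m},\qquad\eps=\Lambda/\lambda .$$
The first condition in (\ref{H}) implies $q>\kappa$ and, by H\"older's inequality, $\EE\Lambda^\kappa\le Ck^C$. By the choice of $\Lambda$,
\begin{equation}\label{small}
\lambda Q_m\theta^{1+t_m}\le\eps^{t_m}\qquad\mbox{whenever }\theta\le\rho/\lambda .
\end{equation}

Consider the event $G=\{\eps\le\eps_0,\ \lambda\theta_1\sigma^*\le1\}$. Let $\omega\in G$ and $\omega'=R_\nu^j\omega$ with $0\le j\le r$; below, $\rho$ and $\eps$ are evaluated at $\omega$. Since $\rho\le\lambda$, we have
$$\lambda\theta_1\sigma(\omega')\le1\le\lambda\sigma(\omega').$$
So one of our dyadic angles $\theta$ satisfies $1/2<\lambda\theta\sigma(\omega')\le1$, and in particular $\theta\le\rho/\lambda$. Let $l\le n$ realise the maximum which defines $\sigma(\omega')$, and let $\mu$ be the number of the pair $(l,\theta)$. By (\ref{small}) with $m=1$, the number $|\delta_\mu(\omega')|$ differs from $\lambda\theta\sigma(\omega')$ by at most $1/16$. Hence
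$$1/4<|\delta_\mu(\omega')|<2 .$$
Thus $b(\delta_\mu(\omega'))=1$ at the frequency $\xi$ and at all frequencies close enough to it. For these frequencies $\chi_0(\omega)=0$. Moreover, if $\theta_\nu>\rho/\lambda$ then $\mu<\nu$, so $\chi_\nu(R_\nu^j\omega)=0$ for $0\le j\le r$. On $G$ we therefore have, in a neighbourhood of $\xi$ and with a fixed set of indices,
\begin{equation}\label{loc}
T_k=\sum_{\nu:\ \theta_\nu\le\rho/\lambda}S_\nu^r\chi_\nu .
\end{equation}
By (\ref{small}), Lemma 2.3 applies to each of these terms at $\xi$. Using $|T_k|\le CL$ outside $G$, we get
\begin{equation}\label{ptw}
|T_k(\xi)|\le Ck^C\big(\min(1,\Lambda/\lambda)^s+{\bf 1}_{\{\lambda\theta_1\sigma^*>1\}}\big).
\end{equation}
We have $\min(1,x)^{us}\le x^{\min(us,\kappa)}$. Also $\lambda\theta_1\le4\cdot2^{-(2r+1)k}$, so that
$$\PP(\lambda\theta_1\sigma^*>1)\le Ck^C2^{-(2r+1)kp_1}.$$
Since $us\le2r$, this proves a).

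b) The first bound follows from (\ref{ptw}) with $\kappa$ and $p_1$ large enough. For the second, let $Q_0=(\max_\mu|\Delta_\mu X|/\theta_\mu)^*$. By Lemma 2.1, each of its moments is $O(k^C)$. The term $S_\nu^r\chi_\nu$ is a sum of at most $3^r$ products of at most $L+2r$ factors. Each factor is a fixed smooth function, with bounded derivatives, of $\xi\cdot(\Delta_\mu X)\circ R_\nu^j$ for some $\mu\le\nu$ and $j\le r$. At most $r$ factors in a product exceed $1$ in modulus. The term $\chi_0$ is a single product of the same kind. Hence
$$|\partial^\beta T_k|\le Ck^CQ_0^{|\beta|}$$
everywhere, which settles the case $k<n$. On $G$, (\ref{loc}) improves this bound to $Ck^C(Q_0\rho/\lambda)^{|\beta|}$. Finally $\PP(G^c)\le Ck^C2^{-k\min(\kappa,p_1)}$. We take $\kappa$ and $p_1$ larger than $2u|\beta|$ and apply the Cauchy--Schwarz inequality on $G$ and on $G^c$.\fin

\section{Direct formulae without derivatives}

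Let $\phi$ be a smooth even function on $\RR^d$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Put $\phi_0=\phi$ and $\phi_k(\xi)=\phi(2^{-k}\xi)-\phi(2^{1-k}\xi)$ for $k\ge1$. We define the random kernels
$$
K_k(x)=\frac1{(2\pi)^d}\int e^{i\xi\cdot(X-x)}\,T_k(\xi)\,\phi_k(\xi)\,d\xi .
$$
They are real because $T_k(-\xi)=\overline{T_k(\xi)}$. Their definition involves neither $s$ nor $\kappa$. By Lemma 2.2, the functions $f_k=\EE K_k$ are the dyadic blocks of the law of $X$, and $\sum_kf_k$ converges to this law in the sense of distributions.\\

\noindent{\bf Theorem 3.1} {\it Assume $H(s,\kappa)$ with $s>d/2$ and $\kappa>d$. Let $\tau$ be an independent random integer, with $\pi_k=\PP(\tau=k)$ proportional to $(k+1)^{-6}$ for $k\ge0$. Then $X$ has a density $f\in L^2(\RR^d)$, and
$$
f=\EE\Big[\frac{K_\tau}{\pi_\tau}\Big],\qquad\EE\Big\|\frac{K_\tau}{\pi_\tau}\Big\|_{L^2(\RR^d)}^2\le C .
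$$
One drawing of the function $K_\tau/\pi_\tau$ uses only values of $X$, and their expected number is bounded in terms of $d$ alone. The mean $\bar f_N$ of $N$ independent drawings satisfies}
$$\EE\|\bar f_N-f\|_{L^2(\RR^d)}^2\le C/N .$$

\noindent{\it Proof.} Let $\gamma=\min(2s,\kappa)-d>0$. Plancherel's identity and Proposition 2.4 a) give
$$\EE\|K_k\|_{L^2}^2\le C(k+1)^C2^{-k\gamma}.$$
Thus $\sum_k\EE\|K_k\|_{L^2}<\infty$. The series $\sum_kf_k$ converges in $L^2$, and its sum is both the density of $X$ and the expectation of $K_\tau/\pi_\tau$. The second moment equals $\sum_k\pi_k^{-1}\EE\|K_k\|_{L^2}^2\le C$. The expected number of values of $X$ is at most $C_d\sum_k\pi_k(k+1)^4<\infty$. The last assertion follows by independence.\fin

With more moments we obtain the uniform norm, the $L^1$ norm, and the speed below the threshold. Let $k_N$ be the largest integer such that $2^{dk_N}\le N$. Let $\bar K_k$ be the mean of $N_k=\lceil N(k+1)^{-6}\rceil$ independent drawings of $K_k$, and put
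$$\hat f_N=\sum_{k=0}^{k_N}\bar K_k .$$
This estimator uses at most $C_d\sum_{k\le k_N}N_k(k+1)^4\le C_d'N$ values of $X$.\\

\noindent{\bf Theorem 3.2} {\it Under $H(s,\infty)$, $X$ has a bounded continuous density $f$, and for every $\eta>0$}
$$
\Big(\EE\|\hat f_N-f\|_{L^\infty}^2+\EE\|\hat f_N-f\|_{L^1}^2\Big)^{1/2}\le
\begin{cases}CN^{-1/2}&\mbox{if }s>d/2,\\ CN^{-s/d+\eta}&\mbox{if }s\le d/2.\end{cases}
$$

\noindent{\it Proof.} {\it Localisation of the kernels.} By Proposition 2.4 b) and Minkowski's inequality, $\sup_x|K_k(x)|$ has $L^u(\PP)$ norm at most $C(k+1)^C2^{k(d-s)}$, for every $u<\infty$. Let $B$ be an integer. Integrating by parts with the operator $(1-4^k\sum_j\partial_{\xi_j}^2)^B$ shows in the same way that $\sup_x(1+2^k|x-X|)^{2B}|K_k(x)|$ has norm at most $C(k+1)^C2^{kd}$. Take the geometric mean of these two suprema, with weight $(d+1)/(2B)$ on the second. For every $\eta>0$, a large $B$ gives
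\begin{equation}\label{ker}
|K_k(x)|\le Y_k\,2^{k(d-s+\eta)}(1+2^k|x-X|)^{-d-1},
\end{equation}
where the random variables $Y_k$ satisfy $\sup_k\|Y_k\|_u<\infty$ for all $u<\infty$.

{\it Boundedness of the density.} Put
$$m_k=1+\sup_x2^{kd}\,\EE(1+2^k|x-X|)^{-d-1}\le1+2^{kd}.$$
From (\ref{ker}) and H\"older's inequality, with a large exponent on $Y_k$,
\begin{equation}\label{mk}
\sup_x\EE|K_k(x)|\le C2^{-k(s-2\eta)}m_k,\qquad\sup_x\EE K_k(x)^2\le C2^{k(d-2s+3\eta)}m_k .
\end{equation}
Choose a Schwartz function $\Psi\ge0$ which is at least $1$ on $[0,1]^d$ and has its spectrum in the unit ball. With $\Psi_k=2^{kd}\Psi(2^k\cdot)$ we have $\EE\Psi_k(x-X)=(\Psi_k*\sum_{j\le k}f_j)(x)$. So $X$ lies in any given cube of side $2^{-k}$ with probability at most $C2^{-kd}\sum_{j\le k}\|f_j\|_{L^\infty}$. Summing over a grid of such cubes, and using (\ref{mk}) with $\eta=s/4$, we find
$$m_k\le1+C\sum_{j\le k}2^{-js/2}m_j .$$
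For large $k$ the term $j=k$ is absorbed by the left side, and the discrete Gronwall lemma gives $\sup_km_k\le C$.

We return to (\ref{ker}) and (\ref{mk}), and use $1+|x|\le(1+|X|)(1+2^k|x-X|)$. For all $\eta>0$ and $u\ge2$,
\begin{align}
\|f_k\|_{L^\infty}+\|f_k\|_{L^1}&\le C2^{-k(s-\eta)},\label{e1}\\
\sup_x\EE K_k(x)^2+\int(1+|x|)^{d+1}\EE K_k(x)^2dx&\le C2^{k(d-2s+2\eta)},\label{e2}\\
\int\EE|K_k(x)|^udx&\le C2^{ku(d-s+\eta)-kd}.\label{e3}
\end{align}
Take $\eta<s$. By (\ref{e1}), $\sum f_k$ converges uniformly and in $L^1$. So $f$ is bounded and continuous, and the bias of $\hat f_N$ is at most $CN^{-(s-\eta)/d}$ in both norms.

{\it Fluctuations.} Let $e_k=\bar K_k-f_k$ with $k\le k_N$. Rosenthal's inequality gives, for $u\ge2$,
$$\EE|e_k(x)|^u\le C\Big(N_k^{-u/2}\big(\EE K_k(x)^2\big)^{u/2}+N_k^{1-u}\,\EE|K_k(x)|^u\Big).$$
We integrate in $x$ and use (\ref{e2}) and (\ref{e3}):
$$\big(\EE\|e_k\|_{L^u}^u\big)^{1/u}\le C2^{-k(s-\eta)}\Big((2^{kd}/N_k)^{1/2}+(2^{kd}/N_k)^{1-1/u}\Big).$$
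Since $2^{kd}\le N$, the last bracket is at most $2(k+1)^6(2^{kd}/N)^{1/2}$. The spectrum of $e_k$ lies in the ball of radius $2^{k+1}$, so Bernstein's inequality gives $\|e_k\|_{L^\infty}\le C2^{kd/u}\|e_k\|_{L^u}$. With $u\ge d/\eta$ we obtain
$$\big(\EE\|e_k\|_{L^\infty}^2\big)^{1/2}\le CN^{-1/2}2^{k(d/2-s+3\eta)}.$$
The same bound holds for the $L^1$ norm, by (\ref{e2}) and the inequality $\|e_k\|_{L^1}^2\le C\int(1+|x|)^{d+1}e_k^2\,dx$. It remains to sum over $k\le k_N$, to add the bias, and to take $\eta$ small.\fin

The hypotheses of [3] for formula (\ref{B}) include $X\in{\mathcal D}A$ and $1/\Gamma[X]\in L^2$. They guarantee an integrable weight, and its square integrability has to be assumed separately. In our setting these two conditions give the borderline case $H(1,1)$, with $d=1$, $p_1=2$ and $q=4$. Proposition 2.4 a) and Plancherel's identity then yield
$$\|f_k\|_{L^2}\le C(k+1)^C2^{-k/2},\qquad\EE\|K_k\|_{L^2}^2\le C(k+1)^C.$$
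So, with no further assumption, $\EE\|\hat f_N-f\|_{L^2}^2\le C(\log N)^C/N$ for $N\ge2$.

\section{Optimality}

Take $\Omega=\RR^{\NN}\times[0,1]$, with Lebesgue measure on the second factor. A {\it method of cost $N$} chooses points $(w,z)$ one after the other, using random numbers and the previous answers. For each $X$ it chooses at most $N$ points on average. At each point it is told the germ of $X(\cdot,z)$ at $w$, hence $X$, $\Gamma[X]$, $A[X]$ and all their iterates. It then returns a function $\hat f$. Its error is $(\EE\|\hat f-f\|^2_{L^2([-1,1]^d)})^{1/2}$.\\

\noindent{\bf Theorem 4.1} {\it In each case below there are $c>0$ and, for every large $N$, a finite family of variables $X$, smooth in $w$, which satisfy the stated hypothesis with bounds independent of $N$. Every method of cost $N$ has, on some member of the family, an error at least

a) $cN^{-1/2}$, under $H(s,\infty)$;

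b) $cN^{-s/d}$, under $H(s,\infty)$;

c) $cN^{-1+d/(2\kappa)}$, under $H(s,\kappa)$, for any prescribed exponents which give equality in the first condition of (\ref{H}) for every $m$.}

\medskip\noindent{\it Proof.} Write $y=(w_1,\ldots,w_d)$, and let $g$ be its density and $e$ the first basis vector of $\RR^d$. In a) and b) the family is indexed by bits $\zeta_j\in\{0,1\}$, which we draw independently and uniformly. Each answer depends on at most one bit, and we disclose that bit. Given all that the method has seen, the undisclosed bits remain independent and uniform.

a) Cut $[0,1]$ into $2N$ equal intervals, and put $X=y+\zeta_je$ when $z$ is in the $j$-th one. Then $f=g+\bar\zeta\,(g(\cdot-e)-g)$, where $\bar\zeta$ is the mean of the bits. On average at least $N$ bits are undisclosed. The mean conditional variance of $\bar\zeta$ is therefore at least $1/(16N)$, which gives a).

For b) and c) we use the following observation. If $0<\ell\le1$ and $m=\lceil t\rceil$, then
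\begin{equation}\label{scale}
\|u\|_{j,p}\le C\ell^{1+t-j}\ \mbox{ for }j=m,m+1\quad\Longrightarrow\quad\|u\|_{\BB^{1+t,p}}\le C .
\end{equation}
Indeed, use the decomposition $u+0$ when $\theta\ge\ell$, and $0+u$ when $\theta<\ell$.

b) Let $J=\lceil(2N)^{1/d}\rceil$ and $\ell=1/J$. Let $\psi\ne0$ be smooth, with compact support in $(0,1)^d$ and $|\nabla\psi|\le1/2$. Put
$$X=y+\ell^{1+s}\sum_{j\in\{0,\ldots,J-1\}^d}\zeta_j\,\psi(y/\ell-j)\,e .$$
Then $\Gamma[v\cdot X]\ge1/4$ for $|v|=1$, and (\ref{scale}) gives $H(s,\infty)$. The map $y\mapsto X$ is a diffeomorphism which preserves each cube $\ell(j+[0,1]^d)$. On this cube $f=g$ if $\zeta_j=0$. If $\zeta_j=1$, the change of variables formula gives, uniformly on the cube,
$$f(X(y))-g(X(y))=-\ell^sg(y)\,\partial_1\psi(y/\ell-j)+o(\ell^s).$$
The two possible restrictions of $f$ are thus at squared $L^2$ distance at least $c\ell^{2s+d}$. Each undisclosed bit contributes at least a quarter of this to the conditional mean square error. On average there are at least $J^d/2$ such bits, so the mean square error is at least $c\ell^{2s}/8$.

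c) Let $\alpha=1/(4N)$ and $\ell=\alpha^{1/\kappa-1/q}\le1$. Fix an integer $n>q$ and $dn$ distinct coordinates $w_{i,a}$ of $w$. Cut $[0,1]$ into intervals $I_1,\ldots,I_{4N}$ of length $\alpha$. Let $X^0=y$. Let $X^j=y$ for $z\notin I_j$, and
$$X^j_i=\alpha^{1/\kappa}\sum_{a=1}^n\sin(w_{i,a}/\ell)\qquad\mbox{for }z\in I_j,\quad1\le i\le d .$$
On $I_j$ the matrix $\Gamma[X^j]$ is diagonal, with entries $\alpha^{2/q}\sum_a\cos^2(w_{i,a}/\ell)$. Modulo $2\pi$, the variables $w_{i,a}/\ell$ have densities bounded uniformly in $\ell\le1$. Since $n>q$ and $I_j$ has length $\alpha$, the last bound in (\ref{H}) holds. The equality of exponents gives $\alpha^{1/p_m+1/\kappa}=\ell^{1+t_m}$. So (\ref{scale}) applies to $X^j{\bf 1}_{I_j}$, and $H(s,\kappa)$ holds uniformly.

Let $f^j$ be the density of $X^j$, and let $E=[-n\alpha^{1/\kappa},n\alpha^{1/\kappa}]^d$. For large $N$,
$$\int_E(f^j-f^0)=\alpha\Big(1-\int_Eg\Big)\ge\frac\alpha2 .$$
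By the Cauchy--Schwarz inequality, $\|f^j-f^0\|_{L^2([-1,1]^d)}\ge c\alpha^{1-d/(2\kappa)}$. When the method is run on $X^0$, some interval $I_j$ is visited with probability at most $1/4$. With the same random numbers, it then returns the same function for $X^0$ and $X^j$ with probability at least $3/4$. The triangle inequality gives c).\fin

Parts b) and c) exclude the speed $N^{-1/2}$ when $s<d/2$ and when $\kappa<d$ respectively. Parts a) and b) show that the speed in Theorem 3.1 is optimal, and so is the exponent $\min(1/2,s/d)$ for the uniform norm in Theorem 3.2. We do not determine the exact order on the boundaries $s=d/2$ and $\kappa=d$.

Throughout, the cost is the number of evaluations of $X$. The evaluation of the explicit $d$-dimensional integral which defines $K_k$ is not counted; it needs no further simulation and does not involve the number of inputs. We have not tried to optimise the dependence of the constants on $d$.

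\end{document}
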